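# Safety Verification of Data-Aware Processes under RDFS with Metamodelling: A Dichotomy for Standard Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety of simple artifact systems is known to be in PSpace under a description logic modelled on RDFS. In RDFS itself, classes and properties are data values, so a process can store them and query the schema. We study safety in this setting, for the RDFS entailment rules without literals and datatypes, and for ontologies made of finitely many ground assertions, possibly negated. The outcome depends on one triple, $\theta=$ (`rdf:type`, `rdfs:subPropertyOf`, `rdfs:subPropertyOf`). If a consistent ontology entails $\neg\theta$, then finitely many auxiliary predicates give it a model completion, backward reachability terminates, and safety is PSpace-complete. If an ontology uses the RDFS vocabulary in the standard way and does not entail $\neg\theta$, then safety is undecidable, already for a fixed system with one variable and one transition. The latter case includes the empty ontology.

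## 1 Introduction

Artifact systems describe processes that query a read-only data source and keep the answers in a working memory. Their verification is parameterised: a property has to hold for every admissible content of the source. When the memory is a finite tuple of variables, one speaks of *simple artifact systems* (SASs), and safety can be approached through amalgamation [4] or through model completions and backward reachability [3]. Calvanese, Gianola, Mazzullo and Montali [1,2] took the source to be an arbitrary model of an ontology. For the description logic RDFS₊, they obtained a model completion and a PSpace procedure.

RDFS₊ extends the part of RDFS in which classes and properties are predicate symbols. The W3C semantics [6] is more liberal. Classes and properties are elements of the domain, schema statements are ordinary triples, and a query variable may occur in any position. Ground entailment is nevertheless in PTime [7,8]. In this paper, we ask whether safety remains decidable when processes can use this *metamodelling*.

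We consider the RDFS entailment rules without literals and datatypes. An ontology is a finite set of ground assertions which, as in [1], may be negated. Let $\theta$ be the triple stating that `rdf:type` is a subproperty of `rdfs:subPropertyOf`. We prove two results.

- If a consistent ontology entails $\neg\theta$, then it has a model completion after the addition of a fixed set of auxiliary predicates, and safety is PSpace-complete. No other restriction is placed on the ontology or on the process, and the upper bound holds with the ontology in the input.
- If an ontology is *standard*, meaning roughly that its positive assertions do not redefine the RDFS vocabulary, and it does not entail $\neg\theta$, then safety is undecidable. One fixed system suffices, with one artifact variable and one transition whose guard is a conjunction of triples.

Hence, for standard ontologies, safety is decidable exactly when the method of [1] can be applied after adding predicates, and this can be tested in polynomial time.

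The upper bound combines the amalgamation method [4,3,1] with a description of RDFS inference by paths. Such descriptions were developed for query answering [10,11], under restrictions on where the RDFS vocabulary may occur. We show that the relevant path languages stay regular as long as $\theta$ fails. Compiling regular path languages into new predicates is familiar from role inclusions [12], and adding relations to obtain amalgamation is known as homogenisation [13]. On the negative side, verification of artifact systems is known to be undecidable under functional dependencies [5], whereas the RDFS rules never derive an equality. Our argument is closer to the use of context-free grammars in Datalog containment [14]. It also uses the classical device of storing one counter of a Minsky machine [15] as a position on a line. What appears to be new is that, in the presence of $\theta$, the fixed rules of RDFS implement a stack.

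Complete proofs are given in the appendix.

## 2 Preliminaries

### 2.1 First-Order Logic Preliminaries

Signatures are finite and consist of predicate symbols and individual names. Equality is available, and distinct names may denote the same element. A substructure contains the values of all names. Universal theories are preserved under substructures, so satisfiability of an existential formula w.r.t. a finite universal theory is decidable.

A universal theory $T$ has the *amalgamation property* if any two models of $T$ with a common substructure embed into a model of $T$, by embeddings that agree on that substructure. Adding new names to the signature preserves this property. A *model completion* of $T$ is a theory $T^*\supseteq T$ in the same signature that has quantifier elimination and is consistent with the same quantifier-free formulas as $T$.

**Fact 1** ([16, §3.5], [17]; see also [3]). *A universal theory in a finite signature without function symbols has a model completion iff it has the amalgamation property.*

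### 2.2 RDFS Preliminaries

There is one ternary predicate, written $\langle x,p,y\rangle$. Its arguments are the *subject*, *predicate* and *object* of the triple. Abbreviating the W3C names in the style of [9], we set

$$K=\{\mathsf{sp},\mathsf{sc},\mathsf{type},\mathsf{dom},\mathsf{range}\},\qquad U=\{\mathsf{Res},\mathsf{Prop},\mathsf{Class}\},\qquad V=K\cup U.$$

The elements of $K$ are the *keywords*. The *RDFS axioms* are the universal closures of the following formulas.

- **(R1)** $\langle x,\mathsf{sp},y\rangle\wedge\langle y,\mathsf{sp},z\rangle\to\langle x,\mathsf{sp},z\rangle$
- **(R2)** $\langle x,\mathsf{sc},y\rangle\wedge\langle y,\mathsf{sc},z\rangle\to\langle x,\mathsf{sc},z\rangle$
- **(R3)** $\langle x,\mathsf{type},y\rangle\wedge\langle y,\mathsf{sc},z\rangle\to\langle x,\mathsf{type},z\rangle$
- **(R4)** $\langle x,p,y\rangle\wedge\langle p,\mathsf{sp},q\rangle\to\langle x,q,y\rangle$
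- **(R5)** $\langle x,p,y\rangle\wedge\langle p,\mathsf{dom},z\rangle\to\langle x,\mathsf{type},z\rangle$
- **(R6)** $\langle x,p,y\rangle\wedge\langle p,\mathsf{range},z\rangle\to\langle y,\mathsf{type},z\rangle$
- **(R7)** $\langle x,p,y\rangle\to\langle p,\mathsf{type},\mathsf{Prop}\rangle$
- **(R8)** The one-variable axioms:
  - $\langle x,\mathsf{type},\mathsf{Res}\rangle$
  - $\langle x,\mathsf{type},\mathsf{Prop}\rangle\to\langle x,\mathsf{sp},x\rangle$
  - $\langle x,\mathsf{type},\mathsf{Class}\rangle\to\langle x,\mathsf{sc},x\rangle\wedge\langle x,\mathsf{sc},\mathsf{Res}\rangle$
  - $\langle x,\mathsf{type},\mathsf{ContainerMembershipProperty}\rangle\to\langle x,\mathsf{sp},\mathsf{member}\rangle$
  - $\langle x,\mathsf{type},\mathsf{Datatype}\rangle\to\langle x,\mathsf{sc},\mathsf{Literal}\rangle$
- **(R9)** $\langle k,\mathsf{dom},a\rangle\wedge\langle k,\mathsf{range},b\rangle$, for $(k,a,b)$ among $(\mathsf{type},\mathsf{Res},\mathsf{Class})$, $(\mathsf{dom},\mathsf{Prop},\mathsf{Class})$, $(\mathsf{range},\mathsf{Prop},\mathsf{Class})$, $(\mathsf{sp},\mathsf{Prop},\mathsf{Prop})$ and $(\mathsf{sc},\mathsf{Class},\mathsf{Class})$.

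Axioms (R1)–(R8) express the entailment patterns rdfD2 and rdfs2–rdfs13 of [6], and (R9) lists the axiomatic domains and ranges of the keywords. The axioms entail $\langle p,\mathsf{sp},p\rangle$ whenever $p$ is a keyword or the predicate of a triple.

An *ontology* $\mathcal O$ is a finite set of assertions $\langle a,p,b\rangle$, $\neg\langle a,p,b\rangle$, $a=b$ and $a\neq b$, where $a,p,b$ are names. The universal theory $T(\mathcal O)$ consists of $\mathcal O$ and the RDFS axioms. Consistency and entailment always refer to $T(\mathcal O)$. Let

$$\theta=\langle\mathsf{type},\mathsf{sp},\mathsf{sp}\rangle .$$

We call $\mathcal O$ *tame* if it entails $\neg\theta$. We call it *standard* if no name of $V$ occurs in a positive equality, and every positive triple $\langle a,p,b\rangle\in\mathcal O$ satisfies

$$a\notin V,\qquad b\notin K,\qquad b\in U\Rightarrow p\in K.$$

Negative assertions are unrestricted. Every ground graph with standard use of the vocabulary in the sense of [8, Def. 2] is standard. Each remaining W3C axiomatic triple either follows from our axioms or meets these conditions, so any finite number of them can be included.

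**Example 2.** A hiring ontology may consist of the assertions

$$\langle\mathsf{appliesAsStaff},\mathsf{sp},\mathsf{appliesFor}\rangle,\qquad \langle\mathsf{appliesAsStaff},\mathsf{dom},\mathsf{Employee}\rangle,$$
$$\langle\mathsf{Employee},\mathsf{type},\mathsf{Category}\rangle,\qquad \neg\langle\mathsf{Employee},\mathsf{type},\mathsf{Prop}\rangle.$$

It is standard. It is also tame, because $\theta$ makes every element a property: from $\langle x,\mathsf{type},\mathsf{Res}\rangle$ we get $\langle x,\mathsf{sp},\mathsf{Res}\rangle$ by (R4), and then $\langle x,\mathsf{type},\mathsf{Prop}\rangle$ by (R5) and (R9). ◁

## 3 Basic Model-Theoretic Properties

In this section, we describe the models in which $\theta$ fails and those in which it holds. In contrast with RDFS₊, the theory $T(\mathcal O)$ itself need not have a model completion, even if $\mathcal O$ is tame.

**Example 3.** Let $\mathcal O=\{\neg\theta\}$. Let $\mathcal I_0$ be the least model on the names and two more elements $a,p$ that contains $\langle p,\mathsf{type},\mathsf{Prop}\rangle$. Obtain $\mathcal I_1$ by adding $\langle a,p,b\rangle$, and $\mathcal I_2$ by adding $\langle p,\mathsf{dom},c\rangle$, with $b,c$ new, and closing under the axioms. Every new triple mentions $b$ or $c$, so $\mathcal I_0$ is a substructure of both. The triple $\langle a,\mathsf{type},c\rangle$ is false in $\mathcal I_2$, but (R5) would make it true in an amalgam. ◁

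For tame ontologies, finitely many predicates repair all such failures.

**Theorem 4.** *There is a finite universal theory $\mathcal E$, with additional unary and binary predicates, such that for every tame ontology $\mathcal O$:*

1. *every model of $T(\mathcal O)$ expands to a model of $T^+(\mathcal O)=T(\mathcal O)\cup\mathcal E$;*
2. *$T^+(\mathcal O)$ has the amalgamation property, and hence a model completion.*

*Proof (Sketch).* We read (R1)–(R6) as a grammar for paths. When $\theta$ fails, its languages are regular. The new predicates record the values that paths take in a finite semigroup recognising these languages. An amalgam is obtained by composing paths across the two models. ∎

If $\theta$ holds, the paths become well-bracketed words. A *stack graph* $G$ is a finite directed multigraph whose edges carry the labels below. Its nodes are variables, or names not occurring in $T(\mathcal O)$. Let $\mathrm{tr}(G)$ be the conjunction of one triple for each edge $e$ from $u$ to $v$, where $w_e$ is a fresh variable or name:

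| label of $e$ | triple |
|---|---|
| push 0 | $\langle u,v,w_e\rangle$ |
| push 1 | $\langle w_e,v,u\rangle$ |
| pop 0 | $\langle u,\mathsf{dom},v\rangle$ |
| pop 1 | $\langle u,\mathsf{range},v\rangle$ |

Paths may repeat edges. A path is *balanced* if its labels can be executed on an empty stack and leave it empty. We write $u\leadsto v$ if there is a balanced path, possibly empty, from $u$ to $v$.

**Theorem 5.** *Let $\mathcal O$ be standard and not tame, and let $s,t$ be distinct nodes of a stack graph $G$. Then $\theta\wedge\mathrm{tr}(G)\wedge\neg\langle s,\mathsf{sp},t\rangle$ is $T(\mathcal O)$-satisfiable iff $s\not\leadsto t$.*

*Proof (Sketch).* A push makes a node the predicate of a triple, and (R4) carries that triple along $\mathsf{sp}$. A matching pop produces a $\mathsf{type}$-triple by (R5) or (R6). Then $\theta$ turns it into an $\mathsf{sp}$-triple, which allows nesting. For the converse, we construct a model explicitly. ∎

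## 4 RDFS-Based Data-Aware Processes

### 4.1 RDFS-Based Simple Artifact Systems

Following [1], an *SAS* $\mathcal S$ over $\mathcal O$ has a tuple $\underline x$ of artifact variables, an initial formula $\iota(\underline x)=\bigwedge_i x_i=a_i$ with names $a_i$, and finitely many transitions

$$\tau_j(\underline x,\underline x')=\exists\underline y\,\Big(\gamma^j(\underline x,\underline y)\wedge\bigwedge_i x_i'=F_i^j(\underline x,\underline y)\Big).$$

The guard $\gamma^j$ is a conjunction of literals, and each $F_i^j$ is a term or a definition by cases over terms. Atoms are now triples and equalities, with variables allowed in all positions. Names outside $\mathcal O$ may be used.

A *safety formula* is a quantifier-free formula $\nu(\underline x)$ describing the undesired states. The system is *safe w.r.t. $\nu$* if no formula

$$\iota(\underline x^0)\wedge\tau_{j_0}(\underline x^0,\underline x^1)\wedge\dots\wedge\tau_{j_{n-1}}(\underline x^{n-1},\underline x^n)\wedge\nu(\underline x^n)\tag{$\star$}$$

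with $n\geq0$ is $T(\mathcal O)$-satisfiable. The *safety problem over $\mathcal O$* has $\mathcal S$ and $\nu$ as input. It belongs to $\Pi^0_1$, since satisfiability of each formula $(\star)$ is decidable.

**Example 6.** Over the ontology of Example 2, consider the transition

$$\exists p\,\exists c\,\big(\langle x_{\mathsf{app}},p,x_{\mathsf{job}}\rangle\wedge\langle p,\mathsf{sp},\mathsf{appliesFor}\rangle\wedge\langle p,\mathsf{dom},c\rangle\wedge\langle c,\mathsf{type},\mathsf{Category}\rangle\wedge x'_{\mathsf{cat}}=c\big),$$

where the other variables are unchanged. It finds the kind of application that was filed, and stores the category of applicants that the schema associates with it. An RDFS₊-based SAS cannot quantify over $p$ or $c$. ◁

### 4.2 Backward Search for Tame Ontologies

**Theorem 7.** *For tame ontologies, safety is decidable in PSpace in the combined size of $\mathcal O$, $\mathcal S$ and $\nu$. It is PSpace-hard over every fixed consistent tame ontology. Moreover, the backward reachability procedure of [1], run with $T^+(\mathcal O)$ and its model completion, is correct and terminates.*

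*Proof (Sketch).* By Theorem 4, we may replace $T(\mathcal O)$ with a theory that has amalgamation. A run can then be guessed step by step, keeping only the substructure formed by the names and the current values. ∎

**Remark 8.** Read $A(x)$ as $\langle x,\mathsf{type},A\rangle$ and $P(x,y)$ as $\langle x,P,y\rangle$. Theorems 4 and 7 remain true when an RDFS₊ TBox is added to a tame ontology, provided that the ontology contains $\neg\langle k,\mathsf{sp},P\rangle$ for all keywords $k$ and all role names $P$ of the TBox. This subsumes the PSpace bound of [1]. ◁

### 4.3 Undecidability and the Dichotomy

**Theorem 9.** *There is an SAS $\mathcal S_0$ with one artifact variable and one transition, whose guard is a conjunction of triples, with the following properties.*

1. *Let $\mathcal O$ be standard and not tame, and take the initial name of $\mathcal S_0$ outside $T(\mathcal O)$. Deciding, given $\nu$, whether $\mathcal S_0$ is safe over $\mathcal O$ is $\Pi_1^0$-complete.*
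2. *There is a fixed $\nu$ such that deciding, given a standard ontology consisting of positive triples, whether $\mathcal S_0$ is safe over it is $\Pi^0_1$-complete.*

*Proof (Sketch).* A run of length $n$ describes a stack graph arranged along a line with $n+1$ positions. Its paths simulate a two-counter machine, with one counter stored as the position and the other on the stack. The safety formula asserts $\theta$ and denies one $\mathsf{sp}$-triple. By Theorem 5, the system is safe iff the first counter is unbounded. ∎

The formulas in item 1 use names outside $\mathcal O$. Each such name can be replaced by an artifact variable that is initialised to it and never changed. Thus the safety problem over $\mathcal O$ remains undecidable if, as in [1], guards and safety formulas are confined to the signature of $T(\mathcal O)$.

**Corollary 10.** *For a consistent standard ontology $\mathcal O$, the following are equivalent.*

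1. *$\mathcal O$ entails $\neg\theta$.*
2. *Some finite universal theory $T'\supseteq T(\mathcal O)$ without function symbols has a model completion, and every model of $T(\mathcal O)$ expands to a model of $T'$.*
3. *The safety problem over $\mathcal O$ is PSpace-complete.*
4. *The safety problem over $\mathcal O$ is decidable.*

*These conditions can be tested in polynomial time.*

**Remark 11.** Standardness cannot be omitted. The ontology $\{\langle j,\mathsf{sp},k\rangle\mid j,k\in K\}$ is consistent and entails $\theta$, but its safety problem is in PSpace. ◁

## 5 Conclusions

We have studied safety of SASs that access classes and properties as data, under the RDFS rules without literals and datatypes. Excluding the triple $\theta$ is sufficient for backward reachability to be a decision procedure. For standard ontologies, it is also necessary for any decision procedure to exist. The exclusion is mild, since it follows from any assertion that some individual is not a property.

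We have not classified the ontologies that are neither tame nor standard. Datatypes, and an efficient quantifier elimination procedure for the model completion of $T^+(\mathcal O)$, are also left for future work.

## A Appendix

### Proofs for Section 3

Every model of the RDFS axioms induces a preorder on $K$, given by $j\le k$ iff $\langle j,\mathsf{sp},k\rangle$. Call a preorder *tame* if $\mathsf{type}\not\le\mathsf{sp}$.

Let $\Gamma=K\cup\{\mathsf{sub},\mathsf{obj}\}$. For a preorder $\le$, consider the unit productions $k\Rightarrow j$ for $j\le k$, and the binary productions

$$\mathsf{sp}\Rightarrow\mathsf{sp}\ \mathsf{sp},\qquad \mathsf{sc}\Rightarrow\mathsf{sc}\ \mathsf{sc},\qquad \mathsf{sub}\Rightarrow\mathsf{sub}\ \mathsf{sp},\qquad \mathsf{obj}\Rightarrow\mathsf{obj}\ \mathsf{sp},$$
$$\mathsf{type}\Rightarrow\mathsf{type}\ \mathsf{sc},\qquad \mathsf{type}\Rightarrow\mathsf{sub}\ \mathsf{dom},\qquad \mathsf{type}\Rightarrow\mathsf{obj}\ \mathsf{range}.$$

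For $a\in\Gamma$, let $L_a^{\le}\subseteq\Gamma^+$ be the set of words derivable from $a$, including $a$ itself. We drop the superscript when the preorder is clear.

**Lemma 12.** *If $\le$ is tame, then every $L_a$ is regular, and $L_{\mathsf{sp}}=S^+$ for $S=\{k\in K\mid k\le\mathsf{sp}\}$.*

*Proof.* Since $\mathsf{type}\notin S$, letters of $S$ rewrite only to words over $S$. Hence $L_{\mathsf{sp}}=S^+$, $L_{\mathsf{sub}}=\mathsf{sub}\,S^*$ and $L_{\mathsf{obj}}=\mathsf{obj}\,S^*$.

Write $[\varphi]L$ for $L$ if $\varphi$ holds, and for $\emptyset$ otherwise. A derivation from a keyword $k$ first reaches some $j\le k$ by unit productions. It then stops, or applies a binary production with $j\in\{\mathsf{sp},\mathsf{sc},\mathsf{type}\}$. Therefore

$$L_k=B_k\cup[\mathsf{sc}\le k]L_{\mathsf{sc}}\cup[\mathsf{type}\le k]L_{\mathsf{type}},\qquad\text{where } B_k=\{j\mid j\le k\}\cup[\mathsf{sp}\le k]S^+.$$

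It remains to treat $L_{\mathsf{type}}$ and $L_{\mathsf{sc}}$. Substituting the expressions for $L_{\mathsf{dom}}$ and $L_{\mathsf{range}}$, we see that these two languages form the least solution of

$$L_{\mathsf{type}}\supseteq X\cup YL_{\mathsf{sc}}\cup ZL_{\mathsf{type}}\cup L_{\mathsf{type}}L_{\mathsf{sc}},\qquad L_{\mathsf{sc}}\supseteq B_{\mathsf{sc}}\cup L_{\mathsf{sc}}L_{\mathsf{sc}}\cup[\mathsf{type}\le\mathsf{sc}]L_{\mathsf{type}},$$

with the regular coefficients

$$\begin{aligned}
X&=B_{\mathsf{type}}\cup L_{\mathsf{sub}}B_{\mathsf{dom}}\cup L_{\mathsf{obj}}B_{\mathsf{range}},\\
Y&=[\mathsf{sc}\le\mathsf{type}]\{\varepsilon\}\cup[\mathsf{sc}\le\mathsf{dom}]L_{\mathsf{sub}}\cup[\mathsf{sc}\le\mathsf{range}]L_{\mathsf{obj}},\\
Z&=[\mathsf{type}\le\mathsf{dom}]L_{\mathsf{sub}}\cup[\mathsf{type}\le\mathsf{range}]L_{\mathsf{obj}}.
\end{aligned}$$

The first inclusion gives $L_{\mathsf{type}}=Z^*(X\cup YL_{\mathsf{sc}})L_{\mathsf{sc}}^*$. If $\mathsf{type}\not\le\mathsf{sc}$, then $L_{\mathsf{sc}}=B_{\mathsf{sc}}^+$. Otherwise, put $A=B_{\mathsf{sc}}\cup Z^*X$. Then $L_{\mathsf{sc}}$ is the least language $L$ containing $A\cup Z^*YL\cup LL$, which is $(A\cup Z^*Y)^*A$. ∎

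There are finitely many tame preorders. We can thus fix a surjective morphism $h\colon\Gamma^+\to M$ onto a finite semigroup that recognises $L_a^\le$ for all $a$ and all tame $\le$. That is, $L_a^\le=h^{-1}(F_a^\le)$, where $F_a^\le=h(L_a^\le)$. For each tame preorder:

- **(F1)** $F_aF_b\subseteq F_c$ for every production $c\Rightarrow ab$, and $F_j\subseteq F_k$ for $j\le k$.
- **(F2)** If $mn\in F_{\mathsf{sp}}$, then $m,n\in F_{\mathsf{sp}}$.

Property (F2) follows from the surjectivity of $h$ and from $L_{\mathsf{sp}}=S^+$.

**Proof of Theorem 4.** We add binary predicates $\mathsf{sub}$, $\mathsf{obj}$ and $E_m$, and unary predicates $\mathit{In}_m$ and $\mathit{Out}_m$, for $m\in M$. For a keyword $k$, we write $k(x,y)$ for $\langle x,k,y\rangle$. Let $\delta_\le$ be the ground formula stating that the induced preorder is $\le$. The theory $\mathcal E$ consists of the universal closures of the following formulas, for all $m,n\in M$, $a\in\Gamma$, $k\in K$ and tame $\le$.

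- **(E1)** $\langle x,p,y\rangle\to\mathsf{sub}(x,p)\wedge\mathsf{obj}(y,p)$
- **(E2)** $E_m(x,y)\wedge E_n(y,z)\to E_{mn}(x,z)$
- **(E3)** The three formulas:
  - $E_m(x,y)\to\mathit{Out}_m(x)\wedge\mathit{In}_m(y)$
  - $E_m(x,y)\wedge\mathit{Out}_n(y)\to\mathit{Out}_{mn}(x)$
  - $\mathit{In}_m(x)\wedge E_n(x,y)\to\mathit{In}_{mn}(y)$
- **(E4)** $\delta_\le\to\big(a(x,y)\leftrightarrow\bigvee_{m\in F_a^\le}E_m(x,y)\big)$
- **(E5)** $\delta_\le\to\big((\mathit{Out}_m(x)\to\mathsf{sub}(x,k))\wedge(\mathit{In}_m(x)\to\mathsf{obj}(x,k))\big)$, for $m\in F_k^\le$

*Item 1.* Given a model of $T(\mathcal O)$, interpret $\mathsf{sub}(x,p)$ as $\exists y\,\langle x,p,y\rangle$, and $\mathsf{obj}(y,p)$ as $\exists x\,\langle x,p,y\rangle$. Let $E_m(x,y)$ hold if there are $x=x_0,\dots,x_r=y$, with $r\ge1$, and letters $a_i$ such that $a_i(x_{i-1},x_i)$ for all $i$ and $h(a_1\cdots a_r)=m$. Let $\mathit{Out}_m$ and $\mathit{In}_m$ be the two projections of $E_m$.

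Axioms (E1)–(E3) are immediate. By (R1)–(R6), each production $c\Rightarrow ab$ is sound, in that $a(x,y)\wedge b(y,z)$ implies $c(x,z)$. Unit productions are sound by (R4). So a path from $x$ to $y$ with label in $L_a$ implies $a(x,y)$. Together with $a\in L_a$, this gives (E4). Finally, if $\mathit{Out}_m(x)$ holds with $m\in F_k$, then $\langle x,k,y\rangle$ for some $y$, and hence $\mathsf{sub}(x,k)$. The case of $\mathit{In}_m$ is symmetric, so (E5) holds.

*Item 2.* Let $\mathcal I_1,\mathcal I_2$ be models of $T^+(\mathcal O)$ with a common substructure $\mathcal I_0$. We may assume that their domains satisfy $\Delta_1\cap\Delta_2=\Delta_0$. Both induce the same tame preorder $\le$. We define an amalgam $\mathcal I$ on $\Delta_1\cup\Delta_2$. Names are interpreted as in $\mathcal I_0$, and unary predicates by union.

*Step 1: binary predicates.* A *link* is a fact $E_m(x,y)$ of $\mathcal I_1$ or of $\mathcal I_2$. A link with both ends in $\Delta_i$ holds in $\mathcal I_i$, because the two structures agree on $\Delta_0$. Let $E_m(x,y)$ hold in $\mathcal I$ if there is a non-empty chain of links from $x$ to $y$ whose indices have product $m$.

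Suppose that $x,y\in\Delta_i$, and take a shortest such chain. By (E2), no two consecutive links hold in the same structure, so every inner point lies in $\Delta_0$. All points then lie in $\Delta_i$, so all links hold in $\mathcal I_i$, and the chain has length one. Thus $\mathcal I$ and $\mathcal I_i$ agree on $E_m$ over $\Delta_i$.

For $a\in\Gamma$, let $\widehat a$ be the union of the relations $E_m$ of $\mathcal I$ with $m\in F_a$. By (E4) in $\mathcal I_i$ and by (F1), respectively:

- **(A)** Over $\Delta_i$, the relation $\widehat a$ coincides with the relation $a$ of $\mathcal I_i$.
- **(B)** If $c\Rightarrow ab$, then $\widehat a(x,y)$ and $\widehat b(y,z)$ imply $\widehat c(x,z)$. If $j\le k$, then $\widehat j\subseteq\widehat k$.

We interpret $\mathsf{sub}$ and $\mathsf{obj}$ as $\widehat{\mathsf{sub}}$ and $\widehat{\mathsf{obj}}$.

*Step 2: triples.* Call $(x,p,y)$ *basic* if it is a triple of $\mathcal I_1$ or $\mathcal I_2$, or if $p$ is the value of a keyword $j$ with $\widehat j(x,y)$. Let $\langle x,q,y\rangle$ hold in $\mathcal I$ iff there is a basic $(x,p,y)$ with $\widehat{\mathsf{sp}}(p,q)$. The predicate $p$ of a basic triple satisfies $\widehat{\mathsf{sp}}(p,p)$, so all basic triples hold in $\mathcal I$. We claim:

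- **(C)** For $k\in K$, the triple $\langle x,k,y\rangle$ holds in $\mathcal I$ iff $\widehat k(x,y)$.

If $\widehat k(x,y)$, the triple is basic. Conversely, let $(x,p,y)$ be basic with $\widehat{\mathsf{sp}}(p,k)$. If it is a triple of $\mathcal I_i$, then (A) and (R4) give $\langle x,k,y\rangle$ in $\mathcal I_i$, and hence $\widehat k(x,y)$. If it comes from a keyword $j$, then $j\le k$ by (A), and (B) applies.

*Step 3: each $\mathcal I_i$ is a substructure of $\mathcal I$.* Only triples remain to be checked, and by symmetry we take $i=1$. Let $x,q,y\in\Delta_1$, and let $(x,p,y)$ be basic with $\widehat{\mathsf{sp}}(p,q)$.

If $p\in\Delta_1$, then $\langle x,p,y\rangle$ and $\langle p,\mathsf{sp},q\rangle$ hold in $\mathcal I_1$, by (A) and the agreement on $\Delta_0$. So does $\langle x,q,y\rangle$, by (R4).

Otherwise, $(x,p,y)$ is a triple of $\mathcal I_2$, and $x,y\in\Delta_0$. Take a chain witnessing $\widehat{\mathsf{sp}}(p,q)$, and let $z$ be its first point in $\Delta_1$. The link entering $z$ belongs to $\mathcal I_2$, so $z\in\Delta_0$. By (F2) and (A), $\langle p,\mathsf{sp},z\rangle$ holds in $\mathcal I_2$, and either $z=q$ or $\langle z,\mathsf{sp},q\rangle$ holds in $\mathcal I_1$. Now (R4) gives $\langle x,z,y\rangle$ in $\mathcal I_2$. This triple lies over $\Delta_0$, so it holds in $\mathcal I_1$, and (R4) gives $\langle x,q,y\rangle$ there.

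*Step 4: $\mathcal I$ is a model of $T^+(\mathcal O)$.*

- The assertions of $\mathcal O$ and axioms (R8), (R9) and (E5) have at most one variable. They hold by Step 3.
- (E2) holds by concatenating chains, and (E3) by induction along chains. (E4) holds by the definitions and (C).
- (R1)–(R3) follow from (B) and (C). (R4) follows from (C) and the transitivity of $\widehat{\mathsf{sp}}$.
- For (E1), first take a basic triple. If it belongs to some $\mathcal I_i$, the conclusion holds there. Otherwise, its predicate is a keyword $j$, and $E_m(x,y)$ holds for some $m\in F_j$. Then (E3) and (E5) give $\mathsf{sub}(x,j)$ and $\mathsf{obj}(y,j)$. For arbitrary triples, apply (B) to the productions for $\mathsf{sub}$ and $\mathsf{obj}$.
- (R5) and (R6) follow from (E1), (B) and (C).
- For (R7), the predicate $q$ of any triple satisfies $\langle p,\mathsf{sp},q\rangle$ for some $p$, by Step 2. Then (R6) and $\langle\mathsf{sp},\mathsf{range},\mathsf{Prop}\rangle$ give $\langle q,\mathsf{type},\mathsf{Prop}\rangle$.

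So $\mathcal I$ is an amalgam, and Fact 1 provides the model completion. ∎

For Theorem 5, we first describe the ground consequences of $\theta$. Let $N$ be the set of names of $T(\mathcal O)$, identified according to the positive equalities of $\mathcal O$. Let $H_0$ be the least set of triples over $N$ that contains $\theta$ and the positive triples of $\mathcal O$, and satisfies (R1)–(R9). It maps homomorphically into every model of $T(\mathcal O)\cup\{\theta\}$. Consequently, $\mathcal O$ is not tame iff $H_0$ satisfies the negative assertions of $\mathcal O$.

**Lemma 13.** *Let $\mathcal O$ be standard.*

1. *If $p\in V$ and $\langle p,\mathsf{sp},q\rangle\in H_0$, then $q\in U$, or $q=p$, or $(p,q)=(\mathsf{type},\mathsf{sp})$.*
2. *Let $\langle x,q,y\rangle\in H_0$. If $x\in U$, or if $x\in V$ and $q\in\{\mathsf{dom},\mathsf{range}\}$, then $y\in U$.*
3. *$H_0$ contains $\langle p,\mathsf{type},\mathsf{Prop}\rangle$ for all $p\in V$, and $\langle u,\mathsf{type},u'\rangle$ for all $u,u'\in U$.*

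*Proof.* We show by induction on derivations that every $\langle x,q,y\rangle\in H_0$ satisfies:

- **(a)** If $y\in K$, then $q\notin\{\mathsf{type},\mathsf{dom},\mathsf{range}\}$, and either $x=y$ or $(x,y)=(\mathsf{type},\mathsf{sp})$.
- **(b)** If $x\in V$, then $y\in V$.
- **(c)** If $y\in V$, then $q\in V$.

These conditions hold for $\theta$, for the positive triples of $\mathcal O$, and for the conclusions of (R7)–(R9). In the last two axioms of (R8), condition (b) for the premise ensures that $x\notin V$. For the other rules we use the variables of Section 2.2.

For (R1)–(R3), condition (c) is trivial, and (b) follows by applying it to both premises. If $z\in K$, then $y\in K$ by (a). This contradicts (a) for the first premise of (R3). For (R1) and (R2), condition (a) follows because the identity together with $(\mathsf{type},\mathsf{sp})$ is a transitive relation.

For (R4), the subject and object are unchanged. If $q\in\{\mathsf{type},\mathsf{dom},\mathsf{range}\}$, then (a) for the second premise gives $p=q$, so (a) is preserved. If $y\in V$, then $p\in V$ by (c), and $q\in V$ by (b).

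For (R5) and (R6), we have $z\notin K$ by (a) for the second premise, and (c) is trivial. If $x\in V$ or $y\in V$, then (b) and (c) give successively $y\in V$, $p\in V$ and $z\in V$.

Items 1 and 2 follow from (a) and (b). For item 3, every element has type $\mathsf{Res}$, and has type $\mathsf{Prop}$ as in Example 2. Every $u\in U$ is the object of a $\mathsf{dom}$-triple in (R9), and so has type $\mathsf{Class}$ by (R6). ∎

**Proof of Theorem 5.** We first show that, in any model of $T(\mathcal O)$, $\theta$ and $\mathrm{tr}(G)$, a non-empty balanced path from $u$ to $v$ implies $\langle u,\mathsf{sp},v\rangle$. We use induction on its length.

If the path is a concatenation of two non-empty balanced paths, apply (R1). Otherwise, it consists of a push edge $e$ from $u$ to $p$, a balanced path from $p$ to $q$, and a matching pop edge from $q$ to $v$. Either $p=q$ or, by induction, $\langle p,\mathsf{sp},q\rangle$. For the bit 0, we get $\langle u,q,w_e\rangle$ by (R4), and we have $\langle q,\mathsf{dom},v\rangle$. For the bit 1, we get $\langle w_e,q,u\rangle$, and we have $\langle q,\mathsf{range},v\rangle$. So $\langle u,\mathsf{type},v\rangle$ holds by (R5) or (R6), and $\langle u,\mathsf{sp},v\rangle$ holds by $\theta$ and (R4). Hence the formula is unsatisfiable if $s\leadsto t$.

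Now assume $s\not\leadsto t$. For each edge $e$ labelled "push $b$" with target $v$, add the node $w_e$ and an edge "push $1-b$" from $w_e$ to $v$. Let $W$ be the set of nodes of the enlarged graph, and let $\leadsto$ refer to this graph from now on. The new nodes have no incoming edges, so we still have $s\not\leadsto t$. The formula $\mathrm{tr}(G)$ is left unchanged, and we have:

$(\dagger)$ If $\langle x,p,y\rangle$ occurs in $\mathrm{tr}(G)$ with $p\in W$, then there are edges "push 0" from $x$ to $p$ and "push 1" from $y$ to $p$.

Let $H_1$ consist of the following triples, for $x,y,q\in W$ and $u,u'\in U$:

1. $\langle x,\mathsf{type},u\rangle$, $\langle x,\mathsf{sp},u\rangle$, $\langle x,\mathsf{sc},u\rangle$, $\langle x,u',u\rangle$, $\langle x,u,y\rangle$ and $\langle x,\mathsf{sc},x\rangle$;
2. $\langle x,\mathsf{type},y\rangle$ and $\langle x,\mathsf{sp},y\rangle$, whenever $x\leadsto y$;
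3. the $\mathsf{dom}$- and $\mathsf{range}$-triples of $\mathrm{tr}(G)$;
4. $\langle x,q,y\rangle$, whenever $\langle x,p,y\rangle$ occurs in $\mathrm{tr}(G)$ with $p\in W$ and $p\leadsto q$.

Each has its subject in $W$, its predicate in $V\cup W$, and its object in $U\cup W$.

Consider the structure $H_0\cup H_1$ on the disjoint union $N\cup W$. Its restriction to $N$ is $H_0$, so it satisfies $\mathcal O$, $\theta$ and (R9). It also satisfies $\mathrm{tr}(G)$ and $\neg\langle s,\mathsf{sp},t\rangle$. Axiom (R7) holds by clause 1 and Lemma 13(3). Axioms (R8) hold by clause 1, since elements of $W$ have types only in $U\cup W$.

It remains to check (R1)–(R6). If the first premise lies in $H_0$, then the subject of the second lies in $N$. Both premises, and hence the conclusion, are then in $H_0$. So let the first premise lie in $H_1$.

*(R1)–(R3).* If $z\in U$, the conclusion is in clause 1. Otherwise, $y\in W$ by Lemma 13(2), and so $z\in W$. For (R1), we then have $x\leadsto y\leadsto z$. For (R2) and (R3), we have $z=y$.

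*(R4).* If $q\in U$, the conclusion is in clause 1, so assume $q\notin U$. If $p\in W$, then $p\leadsto q$, and clause 4 applies by transitivity. If $p\in V$, then Lemma 13(1) gives $q=p$ or $(p,q)=(\mathsf{type},\mathsf{sp})$. In the latter case, note that every $\mathsf{type}$-triple of $H_1$ has a parallel $\mathsf{sp}$-triple.

*(R5) and (R6).* If $p\in V$, then $z\in U$ by Lemma 13(2). The subject of the conclusion is in $W\cup U$, so clause 1 or Lemma 13(3) applies. If $p\in W$, then some $\langle x,p_0,y\rangle$ occurs in $\mathrm{tr}(G)$ with $p_0\in W$ and $p_0\leadsto p$. The second premise comes from a pop edge from $p$ to $z$, with bit 0 for (R5) and bit 1 for (R6). By $(\dagger)$, we get $x\leadsto z$ and $y\leadsto z$, respectively. So the conclusion is in clause 2. ∎

### Proofs for Section 4

The next lemma is the argument of [4], which we include in the form needed here.

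**Lemma 14.** *Let $T'$ be a finite universal theory without function symbols that has the amalgamation property. Given $\mathcal S$ and $\nu$, it is decidable whether some formula $(\star)$ is $T'$-satisfiable. If arities and the number of variables per axiom are bounded, this takes space polynomial in $T'$, $\mathcal S$ and $\nu$.*

*Proof.* Write each update by cases as a disjunction, so that each transition becomes $\exists\underline y\,\psi_j$ with $\psi_j$ quantifier-free. A *configuration* is a model of $T'$ together with a tuple $\underline d$, such that every element occurs in $\underline d$ or is the value of a name.

The procedure guesses a configuration satisfying $\iota$, and accepts when the current configuration satisfies $\nu$. To make a step, it guesses $j$ and an extension of the current configuration by at most $|\underline x|+|\underline y|$ elements. It checks that this extension is a model of $T'$ and satisfies $\psi_j(\underline d,\underline e,\underline d')$ for guessed tuples $\underline e,\underline d'$. It then keeps the substructure on $\underline d'$ and the names.

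A model of $T'$ and $(\star)$ gives an accepting computation by taking substructures. Conversely, suppose that the steps made so far are realised in one model of $T'$ that contains the current configuration. Amalgamate this model with the next guessed extension over that configuration. Embeddings preserve quantifier-free formulas, so the amalgam realises one more step. By induction, an accepting computation yields a model of some formula $(\star)$.

There are finitely many configurations up to isomorphism, which gives decidability. Under the stated bounds, all guessed structures have polynomial size and can be checked in polynomial time. Savitch's theorem completes the proof. ∎

**Proof of Theorem 7.** By Theorem 4(1), a formula $(\star)$ is $T(\mathcal O)$-satisfiable iff it is $T^+(\mathcal O)$-satisfiable. Theorem 4(2) and Lemma 14 give the upper bound.

The formulas $(\star)$ are existential, so their satisfiability is also unchanged in the model completion. There, backward search computes quantifier-free formulas $\phi_n(\underline x)$ defining the states from which $\nu$ is reachable in $n$ steps. It reports unsafety if $\iota\wedge\phi_n$ is satisfiable, which is correct. It reports safety if $\phi_n$ implies $\bigvee_{i<n}\phi_i$. That disjunction is then closed under preimages and disjoint from $\iota$, so this answer is correct as well. Up to equivalence, there are finitely many quantifier-free formulas in $\underline x$, so the search terminates.

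For hardness, note that in every model of a tame ontology the atom $\langle x,\mathsf{sp},\mathsf{sp}\rangle$ is true of $\mathsf{sp}$ and false of $\mathsf{type}$. Variables holding these two names thus behave as bits that guards can test and updates can set. A polynomial-space Turing machine is simulated with polynomially many such bits and one transition per instruction and head position. The formula $\nu$ describes acceptance. ∎

**Proof of Remark 8.** Each RDFS₊ axiom is a universal sentence with one variable, or has the form $\forall x\forall y\,(\langle x,P,y\rangle\to\psi(x,y))$ with $\psi$ quantifier-free. In the amalgam of Theorem 4, a triple $\langle x,P,y\rangle$ cannot come from a basic triple whose predicate is a keyword $k$, because $\neg\langle k,\mathsf{sp},P\rangle$. So $x$ and $y$ lie in the same $\Delta_i$. By Step 3, both kinds of axiom hold in the amalgam. The remaining arguments are unchanged.

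To recover the setting of [1], translate an RDFS₊ ontology using names outside the RDFS vocabulary, and add $\neg\theta$ and the required negative assertions. Every model of the translation induces a model of the original. Conversely, take a model of the original, add one new element for each concept name, role name and RDFS name, and close under (R1)–(R9). No concept or role gains an instance, and all $\mathsf{sp}$-triples are loops. The result is thus a model of the translation, and the two safety problems coincide. ∎

**Proof of Theorem 9.** We use a deterministic two-counter machine with states $Q$ and initial state $q_0$. Each non-halting state $q$ has one instruction, of one of two kinds:

- *increment* $c_i$ and go to $q'$;
- *test* $c_i$: if it is zero go to $q'$, and otherwise decrement it and go to $q''$.

We fix a machine for which it is $\Pi_1^0$-hard to decide, given $m$, whether $c_1$ is unbounded in the run from $(q_0,0,m)$. To obtain one, take a register machine with a $\Sigma_1^0$-complete halting problem, and add a register that counts its steps. Minsky's simulation [15, Ch. 14] stores the registers in $c_2$ as a product of prime powers, with $c_1=0$ between simulated instructions. After each simulated instruction, move the content of $c_2$ to $c_1$ and back. Then $c_1$ is unbounded iff the register machine does not halt.

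Give the symbols of $Q\cup\{f,I,\bot\}$ distinct binary codes of equal length, and write stacks with the top on the right. An *arrow* $u\xrightarrow{\alpha/\beta}v$ is a path with fresh inner nodes that pops the code of the word $\alpha$ and then pushes the code of $\beta$. The *drain* at $v$ consists of the arrows

$$v\xrightarrow{q/f}v\quad(q\in Q),\qquad v\xrightarrow{If/f}v,\qquad v\xrightarrow{\bot f/\varepsilon}v.$$

The graph $G_0^m$ consists of the arrow $s\xrightarrow{\varepsilon/\bot I^mq_0}v_0$, the drain at $v_0$, and an arrow $v_0\xrightarrow{q/q'}v_0$ for every state $q$ that tests $c_1$. The graph $D(u,v)$ consists of the drain at $v$ and the following arrows.

| instruction of $q$ | arrows |
|---|---|
| increment $c_1$ | $u\xrightarrow{q/q'}v$ |
| test $c_1$ | $v\xrightarrow{q/q''}u$ |
| increment $c_2$ | $u\xrightarrow{q/Iq'}u$ |
| test $c_2$ | $u\xrightarrow{\bot q/\bot q'}u$ and $u\xrightarrow{Iq/q''}u$ |

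Let $G_n^m=G_0^m\cup D(v_0,v_1)\cup\dots\cup D(v_{n-1},v_n)$, with disjoint sets of inner nodes.

*Claim.* $s\leadsto v_n$ holds in $G_n^m$ iff $c_1$ takes the value $n$ in the run from $(q_0,0,m)$.

Represent a configuration $(q,i,j)$ by the node $v_i$ and the stack $\bot I^jq$. Suppose that $c_1$ reaches $n$. Until it first does so, every step starts with $c_1<n$, and is therefore performed by an arrow of $G_n^m$. The initial arrow, these arrows and the drain at $v_n$ form a balanced path.

Conversely, inner nodes have one incoming and one outgoing edge, so a path from $s$ to $v_n$ is a sequence of whole arrows. By induction on an executable sequence of arrows from $s$, one of the following holds whenever it arrives at a node $v_i$:

- the stack is $\bot I^jq$, and $(q,i,j)$ occurs in the run;
- the stack is in $\bot I^*f\cup\{\varepsilon\}$, and $c_1$ takes the value $i$ in the run.

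Indeed, the initial arrow establishes the first case, and it cannot be used again because $s$ has no incoming edge. In the first case, an executable arrow performs the next step of the machine or enters the drain. Here we use that the zero branch for $c_1$ exists only at $v_0$, and that the decrementing branch starts only at $v_i$ with $i>0$. In the second case, only drain arrows can be executable, and they return to $v_i$. This proves the claim.

Take all nodes and all terms $w_e$ of $G_0^m$ to be names outside $T(\mathcal O)$, with $s$ and $v_0$ independent of $m$. Let $\mathcal S_0$ have the variable $x$, the initial formula $x=v_0$, and the transition

$$\tau(x,x')=\exists y\,\exists\underline z\,\big(\mathrm{tr}(D(x,y))\wedge x'=y\big),$$

where $\underline z$ lists the inner nodes and the terms $w_e$ of $D(x,y)$. This system does not depend on $m$. Let

$$\nu_m(x)=\theta\wedge\mathrm{tr}(G_0^m)\wedge\neg\langle s,\mathsf{sp},x\rangle.$$

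After renaming bound variables and eliminating equalities, the formula $(\star)$ with $n$ steps is equisatisfiable with $\theta\wedge\mathrm{tr}(G_n^m)\wedge\neg\langle s,\mathsf{sp},v_n\rangle$. By Theorem 5 and the claim, $\mathcal S_0$ is safe w.r.t. $\nu_m$ iff $c_1$ takes every value, that is, iff it is unbounded. Since safety is in $\Pi^0_1$, this proves item 1.

For item 2, apply this reduction to the empty ontology, which is standard and not tame. Then move the ground conjuncts $\mathrm{tr}(G_0^m)$ from $\nu_m$ into the ontology. They are positive triples with subjects and objects outside $V$, so they form a standard ontology. The remaining safety formula $\theta\wedge\neg\langle s,\mathsf{sp},x\rangle$ is fixed. ∎

**Proof of Corollary 10.** Condition 1 implies 2 by Theorem 4, and implies 3 by Theorem 7. Condition 2 implies 4 by Fact 1 and Lemma 14, and 3 trivially implies 4. Condition 4 implies 1 by Theorem 9. Finally, $H_0$ is computable in polynomial time, and $\mathcal O$ is tame iff $H_0$ violates one of its negative assertions. ∎

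**Proof of Remark 11.** The ontology has no negative assertions, so it is consistent. In each of its models, the five relations $k(x,y)$ coincide by (R4), and are transitive by (R1). Moreover, $\langle x,p,y\rangle$ implies $\langle p,\mathsf{sp},p\rangle$, hence $\langle p,\mathsf{dom},p\rangle$ and $\langle p,\mathsf{range},p\rangle$, and hence $\langle x,\mathsf{type},p\rangle$ and $\langle y,\mathsf{type},p\rangle$. So the projections $\mathsf{sub}$ and $\mathsf{obj}$ are contained in this common relation.

For the preorder $K\times K$, put $L_k=\Gamma^+$ for $k\in K$, $L_{\mathsf{sub}}=\mathsf{sub}\,\Gamma^*$ and $L_{\mathsf{obj}}=\mathsf{obj}\,\Gamma^*$. These languages are regular and satisfy $a\in L_a$. A path from $x$ to $y$ with label in $L_a$ implies $a(x,y)$, and a surjective morphism recognising the languages satisfies (F1) and (F2). These are the only properties of the languages used in the proof of Theorem 4. That proof therefore applies with this preorder in place of the tame ones, and Lemma 14 gives the PSpace bound. ∎
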